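# A short proof of the optimal sample bound for PAC-learning halfspaces with respect to the uniform distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Long's theorem that $O(\frac1\varepsilon(n+\log\frac1\delta))$ uniformly distributed examples suffice for learning halfspaces through the origin in $\mathbb R^n$. One linear change of variables reduces the theorem to the classical case $\varepsilon=1/4$. The proof applies to every learner that outputs a consistent halfspace.

*Keywords:* PAC-learning; Sample complexity; Halfspaces; Uniform distribution; Rescaling

## 1. Introduction

A learner in the PAC model [16] sees independent random points labeled by an unknown target function from a known class. With probability at least $1-\delta$, it must produce a hypothesis that mislabels a fresh point with probability at most $\varepsilon$.

Here the points are uniform in the unit ball of $\mathbb R^n$, or on its surface, and the target is a halfspace through the origin. The classical analysis [17,3] shows that
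$$O\left(\frac n\varepsilon\log\frac1\varepsilon+\frac1\varepsilon\log\frac1\delta\right)$$
examples are enough. Long [12] reduced this to
$$O\left(\frac{n+\log\frac1\delta}{\varepsilon}\right),$$
which is optimal up to a constant factor [11]. His proof uses a specially constructed cover. Later proofs use an induction over scales [2], majority votes [7,8,14], or stable sample compression [4].

We show that the second bound follows in a few lines from the first, taken at $\varepsilon=1/4$. Flatten the ball by a factor of $\varepsilon$ along the normal of the target. The resulting ellipsoid lies inside the ball and receives, on average, an $\varepsilon$ fraction of the examples. Now stretch it back. These examples become uniform in the ball, the target is unchanged, and every halfspace with error above $\varepsilon$ becomes one with error above $1/4$. So accuracy $\varepsilon$ costs only about $1/\varepsilon$ times as many examples as accuracy $1/4$.

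Section 2 fixes notation and recalls the classical bound. Section 3 carries out the reduction, and Section 4 compares it with earlier arguments. The appendix proves the classical bound, so the proof depends on no cited result.

## 2. Preliminaries

### 2.1. Learning

Let $D$ be a distribution and $f$ a $\{0,1\}$-valued target. A *random example* is a pair $(x,f(x))$ with $x\sim D$. The *error* of a hypothesis $h$ is
$$\mathrm{er}(h)=\Pr_{x\sim D}\big(h(x)\ne f(x)\big).$$
A hypothesis is *consistent* with a list of examples if it labels all of them correctly. A learner *$(\varepsilon,\delta)$-learns* a class from $m$ examples if, for every target in the class, its output on $m$ independent random examples has error at most $\varepsilon$ with probability at least $1-\delta$.

### 2.2. Halfspaces, the uniform distribution, and angles

Assume $n\ge2$, since for $n=1$ a single example determines the target. Let $B$ be the unit ball in $\mathbb R^n$, and let $U_n$ be the uniform distribution on $B$. For $w\neq0$, let $h_w$ be the indicator function of $\{x: w\cdot x\ge0\}$, and let $H_n$ be the set of these functions.¹ The value $h_w(x)$ depends only on $x/\|x\|$, so Theorem 2 below holds verbatim for the uniform distribution on the sphere.

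By rotational symmetry, we take the target to be $f=h_u$ with $u=(1,0,\dots,0)$. If $\theta(w)\in[0,\pi]$ is the angle between $w$ and $u$, then
$$\mathrm{er}(h_w)=\theta(w)/\pi. \tag{1}$$
Indeed, the projection of $x$ onto a plane containing $u$ and $w$ has a uniformly distributed direction, and in that plane the two halfspaces disagree on two sectors of angle $\theta(w)$.

Let $q(\varepsilon,m)$ be the probability that *some* $h\in H_n$ with $\mathrm{er}(h)>\varepsilon$ is consistent with $m$ independent random examples.

¹ To admit the constant function $h_0$ as a target too, let the learner output it whenever all $m$ labels are 1. For the other targets this adds at most $2^{-m}$ to the failure probability, which affects only the constants.

### 2.3. Learning to constant accuracy

Up to its constants, the next lemma is the classical bound [17,3] at $\varepsilon=1/4$.

**Lemma 1.** *For every $k\ge0$, $\;q(1/4,k)\le 8^n(7/8)^k$.*

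**Proof.** This is a union bound, given in Appendix A. □

## 3. PAC-learning halfspaces by rescaling

**Theorem 2.** *For all $\varepsilon\in(0,1)$ and $m\ge0$,*
$$q(\varepsilon,m)\le 8^n e^{-\varepsilon m/8}.$$
*Hence, for all $\delta\in(0,1)$, any learner that outputs a consistent member of $H_n$ will $(\varepsilon,\delta)$-learn $H_n$ with respect to $U_n$ from*
$$\left\lceil\frac8\varepsilon\Big(n\ln 8+\ln\frac1\delta\Big)\right\rceil$$
*examples.*

The proof uses the linear map
$$T(a_1,a_2,\dots,a_n)=(\varepsilon a_1,a_2,\dots,a_n).$$
This map depends on the target, but the learner never needs to know it. Since $w\cdot Ty=Tw\cdot y$ and $Tu=\varepsilon u$, we have
$$h_w(Ty)=h_{Tw}(y)\qquad\text{and}\qquad f(Ty)=f(y). \tag{2}$$

**Lemma 3.** *If $\mathrm{er}(h_w)>\varepsilon$, then $\mathrm{er}(h_{Tw})>1/4$.*

**Proof.** By (1), we have $\theta(w)>\pi\varepsilon$ and must show that $\theta(Tw)>\pi/4$. If the first coordinate of $w$ is at most $0$, then $\theta(Tw)\ge\pi/2$. Otherwise both angles are acute, and
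$$\tan\theta(Tw)=\frac{\tan\theta(w)}{\varepsilon}\ge\frac{\theta(w)}{\varepsilon}>1. \qquad\square$$

**Proof of Theorem 2.** Draw $x_1,\dots,x_m$ independently from $U_n$, and let $J=\{i: x_i\in TB\}$. The ellipsoid $TB$ lies inside $B$ and has volume $\varepsilon\,\mathrm{vol}(B)$, so $|J|$ is binomial with parameters $m$ and $\varepsilon$. Given $J$, the points $x_i$ with $i\in J$ are independent and uniform in $TB$. The points $y_i=T^{-1}x_i$, $i\in J$, are therefore independent and uniform in $B$.

Suppose that $h_w$ has error above $\varepsilon$ and is consistent with the examples $(x_i,f(x_i))$. Then $h_{Tw}$ has error above $1/4$ by Lemma 3, and it is consistent with the examples $(y_i,f(y_i))$, $i\in J$, by (2). Given $J$, the probability that such a halfspace exists is $q(1/4,|J|)$. Averaging over $J$ and applying Lemma 1 gives
$$q(\varepsilon,m)\le \mathrm E\,q(1/4,|J|)\le 8^n\,\mathrm E\,(7/8)^{|J|}=8^n\Big(1-\frac\varepsilon8\Big)^m\le 8^ne^{-\varepsilon m/8}.$$
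For the stated number of examples, the right-hand side is at most $\delta$. □

## 4. Related work

Long's proof [12] bounds the measure of spherical caps from both sides, builds a cover with few elements near any target, and sums Chernoff bounds over layers of that cover. None of these steps is needed here.

The guarantee for every consistent learner is due to Balcan and Long [2], who proved it for all zero-mean log-concave distributions. Theirs is the closest earlier proof, since it also starts from the classical bound at constant accuracy. They apply that bound in about $\log\frac1\varepsilon$ rounds, each time in a band around an intermediate hypothesis. This requires an estimate of the disagreement outside each band and a schedule of failure probabilities. Working around the target itself lets us apply the bound once and ignore everything outside the ellipsoid.

The existence of a learner with optimal sample complexity also follows from distribution-free theorems, beginning with Hanneke's [7]. Short proofs for majority votes were recently given by Rawal and Zhivotovskiy [14] and by Hanneke and Shaeiri [8]. The latter proof derives a leave-one-out bound from Sauer's lemma and then uses the martingale argument of [1].

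The simplest earlier route we know is that of Bousquet, Hanneke, Moran and Zhivotovskiy [4]. It needs two facts. The maximum-margin separator is determined by $O(n)$ examples and is unaffected by deleting any of the others. Learners with this stability property obey a sharper generalization bound than the classical one. Our proof needs neither fact: it uses only the classical bound, the volume of an ellipsoid and the inequality $\tan\theta\ge\theta$. It also covers all consistent learners, although it does not give their distribution-free conclusion.

The rescaling itself has precedents. Diakonikolas, Kane and Stewart [6, Lemma 4.7] use rejection sampling to flatten a Gaussian along the normal of the current hypothesis, and then renormalize it, as a step of a noise-tolerant algorithm (see also [5]). Kabluchko, Marynych, Temesvari and Thäle [9] stretch one coordinate to obtain a limit theorem for random cones in fixed dimension. Lybrand, Ma and Saab [13] analyze the examples in a thin slab beside the target hyperplane, and obtain a bound with additional logarithmic factors. What we add is the observation that a single rescaling about the target, made only in the analysis, gives the optimal bound.

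## Appendix A. Proof of Lemma 1

We use the standard count of hypotheses determined by a few examples, as in [10]. The bound exceeds 1 when $k<n$, so let $k\ge n$. Put $z_i=x_i$ if $f(x_i)=1$, and $z_i=-x_i$ otherwise. Almost surely the $z_i$ span $\mathbb R^n$. The normal of every consistent halfspace lies in the cone
$$V=\{w: w\cdot z_i\ge0\text{ for all }i\}.$$

Call a unit vector in $V$ a *corner* if it is orthogonal to $n-1$ linearly independent $z_i$. Every nonzero $w\in V$ is a nonnegative combination of corners. (This is standard [15, Chapter 8]. If the $z_i$ orthogonal to $w$ span fewer than $n-1$ dimensions, take a two-dimensional subspace containing $w$ and orthogonal to all of them. It meets $V$ in a sector that contains no line and has $w$ in its interior. So $w$ is a sum of two vectors on the boundary rays, each orthogonal to more of the $z_i$, and we repeat.)

By (1), the normals with error at most $1/4$, together with $0$, form the convex cone $\{w:u\cdot w\ge\|w\|/\sqrt2\}$. So if some consistent halfspace has error above $1/4$, then $\mathrm{er}(h_v)>1/4$ for some corner $v$.

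Fix $n-1$ indices and condition on the corresponding $z_i$. If these are linearly independent, exactly two unit vectors $v$ are orthogonal to them. Each remaining $z_j$ independently satisfies $v\cdot z_j\ge0$ with probability $1-\mathrm{er}(h_v)$. Hence
$$q(1/4,k)\le2\binom{k}{n-1}\Big(\frac34\Big)^{k-n+1}\le 2\cdot8^{n-1}\Big(\frac18+\frac34\Big)^k\le8^n\Big(\frac78\Big)^k,$$
where the second inequality follows from the binomial theorem. □
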